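# Sharp Regret Bounds for Preliminary Test Estimation: Exponential in ULAN Models, Doubly Exponential for Pure Quantum States

Claude

*Autonomous unpublished manuscript*

*Abstract:* A preliminary test estimator is meant to behave like the better of two efficient estimators, one constrained and one unconstrained. We determine how closely this can be achieved. The criterion is the regret, that is, the largest excess of the standardized asymptotic mean square error over that of the better estimator. With $d$ linear restrictions in a ULAN model, selecting between the two estimators has a regret of order at least $\sqrt d$, whatever the test. The smallest regret over all estimators is, as $d\to\infty$,
$$\exp\Big\{-\tfrac{1-\log2}{2}\,d-(1+o(1))\sqrt{\tfrac38\,d\log d}\Big\}.$$
Our main result concerns copies of a pure quantum state, when the model and the constraint are compact complex submanifolds of projective space and $d=2q$. If the copies may be measured jointly, the smallest asymptotic regret is, as $q\to\infty$,
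$$\exp\big\{-2^{\,q+(1+o(1))\sqrt{q\log q}}\big\}.$$
When the constraint is a single state, we also prove a doubly exponential upper bound in finite samples.

*Key words and phrases:* Coherent states, Local asymptotic normality, Minimax regret, Preliminary test estimation, Quantum state estimation.

## 1. Introduction

Since Bancroft (1944), a standard way of using the suspicion that a $p$-dimensional parameter lies in an $r$-dimensional submodel $\Theta_0$ has been to test it. One reports an unconstrained estimator if the test $\phi_n$ rejects, and a constrained one otherwise. This gives the preliminary test estimator (PTE)
$$\hat\theta_{\rm PTE}=\mathbb I[\phi_n=1]\,\hat\theta_{\rm U}+\mathbb I[\phi_n=0]\,\hat\theta_{\rm C}.\tag{1.1}$$
Paindaveine, Rasoafaraniaina and Verdebout (2019), hereafter PRV, developed the asymptotic theory of (1.1) in uniformly locally asymptotically normal (ULAN) models. For efficient $\hat\theta_{\rm U}$ and $\hat\theta_{\rm C}$, their standardized asymptotic mean square errors are $p$ and $r+\|\delta\|^2$, where $\|\delta\|$ is the local distance to the constraint. Their Figure 2 shows the PTE compromising between these two curves. We ask how close any procedure can come to the lower envelope
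$$\min\{p,\ r+\|\delta\|^2\}.\tag{1.2}$$

Regret criteria were used by Sawa and Hiromatsu (1973) and Brook (1976) to choose the level of the test. Kempthorne (1984) showed that no rule for selecting among least squares fits dominates another. Sclove, Morris and Radhakrishnan (1972) showed that shrinkage can improve on such rules. The cost of doing well on a submodel was studied by Hodges and Lehmann (1952), Bickel (1984), Brown and Low (1996), and Armstrong, Kline and Sun (2023).

The best earlier bound we know of comes from the positive-part James–Stein estimator with constant $2(d-2)$, where $d=p-r$. Its minimaxity and the oracle inequality of Cai (1999) bound its excess over (1.2) by $4{\rm P}[\chi^2_d>2d-4]$. This is $(2/e)^{d/2}$ up to a polynomial factor. We show that this exponential rate is optimal in ULAN models, and we find the sharp second-order improvement on it.

PRV count quantum models among their examples. In these models the statistician also chooses the measurement. Quantum versions of the Hodges and James–Stein estimators appear in Fujiwara and Yamagata (2023), who also exhibit a test for a pure state that has no counterpart in the classical Gaussian shift. Salmon, Strelchuk and Arvidsson-Shukur (2024) apply James–Stein shrinkage to the outcomes of Gaussian measurements. We know of no work that determines the best approximation to (1.2) over all measurements.

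We do so for the pure-state models of Assumption B below, in which the benchmark (1.2) is unchanged. The optimal regret turns out to be doubly exponentially small. Both the construction and the lower bound are governed by a quantity that is squared each time the number of excitations of the state decreases by one.

Section 2 describes the models and the criterion. Section 3 states the asymptotic results, in which the sample size tends to infinity before the number of restrictions does. Section 4 gives a finite-sample result and a multisample application. Proofs are in the appendix.

## 2. ULAN models, pure-state models and regret

Our classical framework is the efficient case of PRV.

**Assumption A.** The set $\Theta\subset\mathbb R^p$ is open, $\Theta_0=\mathcal M\cap\Theta$ for a subspace $\mathcal M$ of dimension $r=p-d<p$, and $\theta\in\Theta_0$ is fixed. The model is ULAN at $\theta$ with rate $n^{-1/2}$, central sequence $\Delta_n$ and invertible information matrix $\Gamma$. Let $S_n=\Gamma^{-1/2}\Delta_n$, and let $P$ be the orthogonal projector onto $\Gamma^{1/2}\mathcal M$. There are statistics $\hat\theta_{\rm U}$, $\hat\theta_{\rm C}$ and $Q_n$ such that, up to $o_{\rm P}(1)$ terms under $\theta$,
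$$\sqrt n\,\Gamma^{1/2}(\hat\theta_{\rm U}-\theta)=S_n,\qquad \sqrt n\,\Gamma^{1/2}(\hat\theta_{\rm C}-\theta)=PS_n,\qquad Q_n=\|(I-P)S_n\|^2.$$

For $\theta_n=\theta+n^{-1/2}\tau$, put $\delta=(I-P)\Gamma^{1/2}\tau$ and
$${\rm AMSE}^{\rm s}_\tau(\hat\theta)=\lim_{L\to\infty}\limsup_{n\to\infty}{\rm E}_{\theta_n}\min\{L,\ n\|\Gamma^{1/2}(\hat\theta-\theta_n)\|^2\}.$$
This is the scalar criterion of PRV whenever $\sqrt n(\hat\theta-\theta_n)$ has a weak limit. The *regret* is
$${\rm Reg}_{\rm A}(\hat\theta)=\sup_{\tau\in\mathbb R^p}\big[{\rm AMSE}^{\rm s}_\tau(\hat\theta)-\min\{p,r+\|\delta\|^2\}\big].$$

We turn to the quantum framework. A *pure state* is a unit vector $\psi$ in a complex Hilbert space, defined up to a phase. Inner products are antilinear in their first argument. A *measurement* is a measure $M$ whose values are positive operators and whose total mass is the identity. Its outcome has law $\langle\psi,M(\cdot)\psi\rangle$. In particular, any isometry $U$ into an $L^2$ space defines a measurement, with outcome density $|U\psi|^2$. The pure states of $\mathbb C^D$ form the projective space $\mathbb P(\mathbb C^D)$, with metric $\varrho(\theta,\theta')=(1-|\langle\theta,\theta'\rangle|^2)^{1/2}$.

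**Assumption B.** The sets $\Theta_0\subset\Theta$ are compact connected complex submanifolds of $\mathbb P(\mathbb C^D)$, of real dimensions $r<p$, and $d=p-r=2q$. The observed system is in state $\theta^{\otimes n}$ for some $\theta\in\Theta$. An estimator is any measurement of this system with outcomes in $\Theta$.

Here we define the regret uniformly over the whole model:
$${\rm Reg}_{\rm B}(\hat\theta)=\limsup_{n\to\infty}\ \sup_{\theta\in\Theta}\big[2n\,{\rm E}_\theta\varrho^2(\hat\theta,\theta)-\min\{p,\ r+2n\varrho^2(\theta,\Theta_0)\}\big].$$

The two normalizations agree. Near a state $a$, use the coordinate $w\in a^\perp$ defined by
$$\theta=\sqrt{1-\|w\|^2}\,a+w.\tag{2.1}$$
Measuring each copy separately with the uniform measurement produces i.i.d. unit vectors $v$ with density $D|\langle v,\theta\rangle|^2$. The square root of this density is Lipschitz in $\theta$. The score at $a$ in direction $w$ is $2\,{\rm Re}(\langle v,w\rangle/\langle v,a\rangle)$, which has variance $2\|w\|^2$. We thus obtain a classical locally asymptotically normal model with $\Gamma=2I$, whose standardized loss is locally $2n\varrho^2$.

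The limit model under Assumption B is as follows. For a complex Euclidean space $E$, let $\mathcal F(E)=\bigoplus_{k\ge0}{\rm Sym}^k(E)$. The index $k$ is called the number of excitations. For $z=\sqrt\lambda\,u\in E$ with $\|u\|=1$, the *coherent state* is
$$\psi_z=\sum_{k\ge0}\sqrt{\pi_k(\lambda)}\,u^{\otimes k},\qquad \pi_k(\lambda)=e^{-\lambda}\lambda^k/k!.$$
Coherent states span a dense subspace of $\mathcal F(E)$, and they factorize as tensor products over orthogonal decompositions of $E$.

A measurement $M$ with outcome $Y\in E$ has risk $R_M(z)={\rm E}_z\|Y-z\|^2$. The *heterodyne* measurement, whose outcome is $z$ plus standard complex Gaussian noise, has constant risk $\dim_{\mathbb C}E$. For $E=\mathbb C^q$, define
$$\eta_q=\inf_M\ \sup_z\big[R_M(z)-\min\{q,\|z\|^2\}\big].$$

## 3. Asymptotic results

We first consider estimators of the form (1.1). The lower bound below is a quantitative version of the observation behind Kempthorne's theorem.

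**Proposition 1.** *Let Assumption A hold. For every sequence of tests, the estimator (1.1) satisfies*
$${\rm Reg}_{\rm A}(\hat\theta_{\rm PTE})\ge{\rm E}(d-\chi^2_d)_+,$$
*and this bound is asymptotic to $\sqrt{d/\pi}$ as $d\to\infty$. The test $\mathbb I[Q_n>2d]$ gives a regret of at most $(\sqrt2+\sqrt6)\sqrt d+4$.*

To do better, one must leave the class (1.1). For $d\ge3$ and a critical value $t>0$, let
$$f_0(Q)=\Big(1-\frac{d-2}{Q}\Big)_+,\qquad H_t(Q)=\Big(\frac Qt\Big)^{d/2}e^{-(Q-t)/2},\qquad f=\frac{f_0}{1+f_0H_t},$$
and consider the smoothed PTE
$$\hat\theta=\hat\theta_{\rm C}+f(Q_n)(\hat\theta_{\rm U}-\hat\theta_{\rm C}).\tag{3.1}$$

**Theorem 1.** *Let Assumption A hold. As $d\to\infty$, the infimum of the regret over all estimators satisfies*
$$\log\inf_{\hat\theta}{\rm Reg}_{\rm A}(\hat\theta)=-\frac{1-\log2}{2}\,d-(1+o(1))\sqrt{\tfrac38\,d\log d},$$
*uniformly in $r$ and in the model. This rate is attained by (3.1) for a suitable $t=2d+(1-o(1))\sqrt{6d\log d}$.*

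The lower bounds in these two results use only local asymptotic normality at $\theta$. They therefore apply under Assumption B if the copies are first measured with the uniform measurement. Our main result shows what happens when all measurements are allowed.

**Theorem 2.** *Let Assumption B hold.*

*(i) We have $\inf_{\hat\theta}{\rm Reg}_{\rm B}(\hat\theta)=2\eta_q$.*

*(ii) For every $q\ge1$, $\eta_q>0$. For every $q\ge3$, $2\eta_q<\exp(-2^{q-3})$.*

*(iii) As $q\to\infty$,*
$$\log_2\log(1/\eta_q)=q+(1+o(1))\sqrt{q\log q}.$$

We now describe the measurement that gives the upper bounds. Let $\sigma$ be the uniform law on the unit sphere of $\mathbb C^q$, and let $N_k=\binom{k+q-1}{k}$ be the dimension of ${\rm Sym}^k(\mathbb C^q)$. By Schur's lemma,
$$N_k\int|\langle v^{\otimes k},\xi\rangle|^2\,\sigma(dv)=\|\xi\|^2,\qquad\xi\in{\rm Sym}^k(\mathbb C^q).\tag{3.2}$$
Terms of different degrees in $v$ are orthogonal in $L^2(\sigma)$. Hence, for any measure $\nu$ on $[0,\infty)$ and any unit vectors $h_k\in L^2(\nu)$, the formula
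$$(U\xi)(t,v)=\sum_k\sqrt{N_k}\,h_k(t)\,\langle v^{\otimes k},\xi_k\rangle\tag{3.3}$$
defines an isometry from $\mathcal F(\mathbb C^q)$ into $L^2(\nu\otimes\sigma)$.

Fix a real number $J$, and put $a_k=2^{J-k}$ and $\omega_k=e^{-a_k}$. For $k\ge1$, let $\mu_k$ be the law of a product of independent variables
$$W_k={\rm Gamma}(k)\times{\rm Beta}(k,q)\times2^{-{\rm Poisson}(2a_k)},$$
and let $\mu_0$ be the point mass at zero. Size-biasing each factor replaces $k$ by $k+1$. Therefore
$$t\,\mu_k(dt)=b_k\,\mu_{k+1}(dt),\qquad b_k=\omega_k\,\frac{k^2}{k+q},\qquad k\ge0.\tag{3.4}$$
Take $\nu=\mu_0+\mu_1$ and $h_k=(d\mu_k/d\nu)^{1/2}$ in (3.3), and report $Y=\sqrt t\,v$. Call this measurement $M_J$.

Since $\mu_0$ is singular with respect to the other $\mu_k$, this is a preliminary test procedure. It tests $z=0$ by projecting onto $\psi_0$, and reports $0$ if the test accepts. After a rejection it uses a measurement that differs from the heterodyne one.

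**Proposition 2.** *Let $\lambda=\|z\|^2$ and $K\sim{\rm Poisson}(\lambda)$. Then*
$$R_{M_J}(z)=\lambda-{\rm E}[\omega_KG_K],$$
*where $G_0=0$ and*
$$G_k=\frac{2k(k-1)}{k+q-1}-\frac{k^2}{k+q},\qquad k\ge1.$$

The only negative $G_k$ is $G_1=-1/(q+1)$, and it carries the weight $\omega_1=\exp(-2^{J-1})$. This is the source of the doubly exponential rate. The construction relies on the states being pure, and we make no claim for mixed states.

## 4. Two specific applications

### 4.1. A suspected state, in finite samples

Suppose that a source is suspected to produce a given state $\theta_0$. For this constraint, a doubly exponential bound holds without any passage to the limit.

**Theorem 3.** *Let $q\ge3$, $n\ge q+1$ and $\theta_0\in\mathbb P(\mathbb C^{q+1})$. There is a measurement of $n$ copies such that, for every $\theta\in\mathbb P(\mathbb C^{q+1})$,*
$${\rm E}_\theta\,\varrho^2(\hat\theta,\theta)\le\min\Big\{\frac q{n+1},\ \big(1+e^{-2^{q-3}}\big)\varrho^2(\theta_0,\theta)\Big\}.$$

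The minimax risk in this model is $q/(n+q+1)$ (Hayashi, 1998), so the first term is the minimax risk with $n-q$ copies. The second term compares $\hat\theta$ with the estimator that always reports $\theta_0$. For a system of four qubits, $q=15$, and the factor in that term is $1+e^{-4096}$ as soon as $n\ge16$.

### 4.2. Multisample estimation of pure states

The analogue of the covariance homogeneity problem of PRV involves $m\ge2$ sources. Source $i$ provides $n$ copies of a state $\theta_i\in\mathbb P(\mathbb C^k)$, $k\ge2$, and one suspects that $\theta_1=\dots=\theta_m$. The sets
$$\Theta=\{\theta_1\otimes\dots\otimes\theta_m\}\qquad\text{and}\qquad\Theta_0=\{\theta_1^{\otimes m}\}$$
are the Segre and Veronese varieties. They satisfy Assumption B with $q=(m-1)(k-1)$. The loss is locally equivalent to $2n\sum_i\varrho^2(\hat\theta_i,\theta_i)$.

For example, take $m=6$ and $k=3$, so that $d=20$. If the copies of each source are measured separately with the uniform measurement, Proposition 1 shows that every PTE based on the efficient estimators has regret above $2.5$. By Theorem 2, a joint measurement brings the asymptotic regret below $e^{-128}$.

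## Appendix: Proofs

We use three standard facts about the families ${\rm Poisson}(\lambda)$ and $\chi^2_d(\lambda)$. First, both are stochastically increasing in $\lambda$. Second, if $K$ has either law and $s\ge0$, then
$${\rm E}[Ke^{-sK}]\le{\rm E}K\ {\rm E}e^{-sK}\le{\rm E}K\,\exp\{-s\,{\rm E}K+s^2\,{\rm Var}K/2\}.\tag{A.1}$$
This follows from negative correlation and the explicit Laplace transforms. Third, for fixed $c>0$, the same transforms and the Gärtner–Ellis theorem give the moderate deviation estimates
$${\rm P}\big[\chi^2_d(\lambda)>2d+c\sqrt{6d\log d}\,\big]=d^{-c^2/2+o(1)}\quad\text{if }\lambda=d+O(\sqrt d),\tag{A.2}$$
$${\rm P}\big[{\rm Poisson}(\lambda)>q+c\sqrt{q\log q}\,\big]=q^{-c^2/2+o(1)}\quad\text{if }\lambda=q+O(\sqrt q).\tag{A.3}$$

Under Assumption A, an estimator with finite regret is $\sqrt n$-consistent under $\theta$. Along a subsequence, $\sqrt n\,\Gamma^{1/2}(\hat\theta-\theta)$ converges jointly with $S_n$. By Le Cam's third lemma, it then converges under every $\theta_n$ to one and the same randomized statistic of $(X_0,X)\sim\mathcal N((\delta_0,\delta),I_r\oplus I_d)$, where $(\delta_0,\delta)$ is $\Gamma^{1/2}\tau$ decomposed according to $P$; see van der Vaart (1998, Theorem 7.10). The same holds for tests. We write $Q=\|X\|^2$ and $\lambda=\|\delta\|^2$.

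**Proof of Proposition 1.** Take $\delta_0=0$. The first $r$ coordinates contribute $r$ to the limiting risk. In the others, the loss is $\|X-\delta\|^2$ after rejection and $\|\delta\|^2$ after acceptance.

Let $\delta\sim\mathcal N(0,I_d)$. Then $\delta$ and $X-\delta$ are exchangeable given $X$, so the average risk is $p$ for every test. The average of (1.2) is $p-{\rm E}(d-\chi^2_d)_+$. This proves the lower bound, and its asymptotic form follows from the central limit theorem.

For the test $\mathbb I[Q>2d]$, the risk is
$$p+(\lambda-d)\,{\rm P}[Q\le2d]-{\rm E}\big[\mathbb I[Q\le2d]\,(\|X-\delta\|^2-d)\big].$$
With $x=|\lambda-d|$, its excess over (1.2) is at most $x\,{\rm P}[|Q-{\rm E}Q|\ge x]+\sqrt{2d}$. Since ${\rm Var}\,Q\le6d+4x$, the first term is at most $\min\{x,6d/x+4\}\le\sqrt{6d}+4$. $\square$

**Proof of Theorem 1.** Fix $\varepsilon\in(0,1)$, and let $\ell=\sqrt{6d\log d}$ and $t_\pm=2d+(1\pm\varepsilon)\ell$. A Taylor expansion and Stirling's formula give
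$$\log H_{t_\pm}(d)=\frac{1-\log2}{2}\,d+\frac{(1\pm\varepsilon)\ell}{4}+O(\log d)=-\log{\rm P}[\chi^2_d>t_\pm]+O(\log d).\tag{A.4}$$
Throughout, $d$ is large in terms of $\varepsilon$ only.

*Lower bound.* Give $\delta_0$ the prior $\mathcal N(0,\kappa I_r)$. For each fixed $\delta$, the average risk in the first $r$ coordinates is at least $r\kappa/(1+\kappa)$. The other coordinates form a randomized estimator $T$ of $\delta$ based on $X$. Since $\kappa$ is arbitrary, it suffices to bound from below any $\eta\le1$ such that
$${\rm E}_\delta\|T-\delta\|^2\le\min\{d,\lambda\}+\eta\quad\text{for all }\delta.$$

Let $B=\{\|T\|>1/4\}$. Markov's inequality gives ${\rm P}_0[B]\le16\eta$. Now let $\delta$ be uniform on the sphere $\lambda=d+\sqrt d$. The variable $2\delta'T-\|T\|^2$ has mean at least $\sqrt d-1$. It is always at most $\lambda$, and it is at most $\sqrt\lambda/2$ outside $B$. Under this mixture, $B$ therefore has probability at least $1/(3\sqrt d)$. By (A.2), this exceeds the probability of $\{Q>t_+\}$.

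The likelihood ratio of the mixture to ${\rm P}_0$ is an increasing function of $Q$. The Neyman–Pearson lemma thus gives
$$16\eta\ge{\rm P}_0[B]\ge{\rm P}[\chi^2_d>t_+].$$

*Upper bound.* Take $t=t_-$, $H=H_t$ and $\omega=1/(1+f_0H)$. By Stein's (1981) identity, the limiting risk of (3.1) is $r+R(\lambda)$, where
$$R(\lambda)=\lambda+{\rm E}\big[Qf^2-2(Q-d)f+4Qf'\big].$$
On $\{Q>d-2\}$, put $g=1/f=1/f_0+H$. The integrand equals $f^2\{Q-2(Q-d)g-4Qg'\}$. Since $2(Q-d)H+4QH'=0$, it is $\omega^2$ times the corresponding integrand for $f_0$, which is $4-Qf_0^2$. Hence
$$R(\lambda)=\lambda-{\rm E}[\omega^2G],\qquad G=(Qf_0^2-4)\,\mathbb I[Q>d-2].$$

The function $G$ can be negative only on $(d-2,d+3\sqrt d)$. On this interval, $H\ge e^{-3}H(d)$ and $f_0\ge(Q-d+2)/(2d)$. The density of $Q$ is at most one, so
$${\rm E}[\omega^2G_-]\le4\int_0^\infty\Big(1+\frac{e^{-3}H(d)\,y}{2d}\Big)^{-2}dy=\frac{8e^3d}{H(d)}=:\epsilon_d.$$
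Thus $R(\lambda)\le\lambda+\epsilon_d$ for all $\lambda$. It remains to show that $R(\lambda)\le d+\epsilon_d$ when $\lambda=d+x\sqrt d$ with $x\ge0$.

Suppose first that $x\le\log d$. On $\{Q>t\}$ we have $\omega\ge1/2$ and $G\ge d/2-4$. By (A.2),
$${\rm E}[\omega^2G_+]\ge d^{\,1-(1-\varepsilon)^2/2+o(1)}\ge\sqrt d\log d\ge\lambda-d,$$
as required.

Suppose next that $x>\log d$. The quantity $\lambda-{\rm E}G$ is the risk of the positive-part James–Stein estimator. It is at most $d-(d-2)^2\,{\rm E}[1/Q]$ (Lehmann and Casella, 1998, Section 5.5), hence at most $d-(d-2)^2/(d+\lambda)$. For $Q\ge t$ we have $H\le e^{-(Q-t)/4}$. With $s=d^{-1/2}$, it follows that $(1-\omega^2)G\le2Qe^{s(t-Q)}$ for all $Q$. By (A.1),
$${\rm E}[(1-\omega^2)G]\le2(d+\lambda)\exp\big\{\sqrt{6\log d}-x+3+2x/\sqrt d\big\}\le(d+\lambda)e^{-x/2}\le\frac{(d-2)^2}{d+\lambda}.$$
So $R(\lambda)\le d$.

The regret is therefore at most $\epsilon_d$. The theorem follows from (A.4), since $\varepsilon$ is arbitrary. $\square$

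**Proof of Proposition 2.** For $z=\sqrt\lambda\,u$,
$$U\psi_z=\sum_k\sqrt{\pi_kN_k}\,h_k(t)\,\langle v,u\rangle^k.$$
By (3.4), $\sqrt t\,h_k=\sqrt{b_k}\,h_{k+1}$. Orthogonality and (3.2) give ${\rm E}_z\|Y\|^2=\sum_k\pi_kb_k$ and
$${\rm E}_z\langle Y,z\rangle=\sum_k\sqrt{\lambda\,\pi_k\pi_{k+1}\,b_kN_k/N_{k+1}}=\sum_k\lambda\pi_k\sqrt{\frac{b_k}{k+q}}.$$
Since $\lambda\pi_{k-1}=k\pi_k$ and $\omega_{k-1}=\omega_k^2$, the last sum equals $\sum_{k\ge1}\pi_kc_k$, where
$$c_k=k\sqrt{\frac{b_{k-1}}{k+q-1}}=\omega_k\,\frac{k(k-1)}{k+q-1}.\tag{A.5}$$
The result follows from $2c_k-b_k=\omega_kG_k$. $\square$

We record some elementary properties of $G_k$. Put $e_k=q^2/\{(k+q)(k+q-1)\}$. Direct calculation gives
$$G_k=k-q+e_k+\frac{q(q-2)}{k+q-1}\le\frac{k^2}{k+q}\qquad(k\ge1),\tag{A.6}$$
$$\omega_kG_k=c_k\Big\{1-\frac q{(k-1)(k+q)}\Big\}\ge0\qquad(k\ge2).\tag{A.7}$$

**Lemma 1.** *If $q\ge3$, $J=q-2$ and $k>q$, then $k-\omega_kG_k+a_k+e_k\le q$.*

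*Proof.* By $\omega_k\ge1-a_k$ and (A.6), the left side is at most
$$q-\frac{q(q-2)-a_k(k^2+k+q)}{k+q}.$$
The sequence $a_k(k^2+k+q)$ decreases for $k\ge4$. At $k=q+1$ it equals $(q^2+4q+2)/8$, which is at most $q(q-2)$ for $q\ge3$. $\square$

The lower bounds rest on the next lemma. It shows that the risk formula obtained in the proof of Proposition 2 holds, as an inequality, for every measurement.

**Lemma 2.** *Let $M$ be a measurement on $\mathcal F(\mathbb C^q)$ with bounded risk. There are numbers $y_k\ge0$ such that, for every $\lambda\ge0$, $\sum_k\pi_k(\lambda)y_k^2$ is the mean of ${\rm E}_z\|Y\|^2$ over the sphere $\|z\|^2=\lambda$, and*
$$\int R_M(\sqrt\lambda\,u)\,\sigma(du)\ge\lambda+\sum_{k\ge0}\pi_k(\lambda)\Big(y_k^2-\frac{2\lambda y_k}{\sqrt{k+q}}\Big).$$

*Proof.* Let $y_k^2$ be the mean over $u\sim\sigma$ of ${\rm E}\|Y\|^2$ in the state $u^{\otimes k}$. Averaging over the phase of $u$ removes the cross terms between different degrees. This gives the first assertion, and shows that each $y_k$ is finite.

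It remains to bound the mean of ${\rm E}_z\langle z,Y\rangle$. By truncation and dominated convergence, we may assume that $Y$ is bounded. Naimark's dilation theorem provides an isometry $V$ and commuting normal operators $\mathsf Y_1,\dots,\mathsf Y_q$ such that $\int\varphi\,dM=V^*\varphi(\mathsf Y)V$ for bounded Borel functions $\varphi$. Define a linear map $A_k$ on $\mathbb C^q\otimes{\rm Sym}^k(\mathbb C^q)$ by
$$A_k(x\otimes\xi)=\sum_jx_j\mathsf Y_j^*V\xi.$$
Phase averaging shows that the mean of ${\rm E}_z\langle z,Y\rangle$ is
$$\sum_k\sqrt{\lambda\,\pi_k\pi_{k+1}}\int\big\langle A_ku^{\otimes(k+1)},Vu^{\otimes(k+1)}\big\rangle\,\sigma(du).$$

By normality and (3.2), the squared Hilbert–Schmidt norm of $A_k$ is $N_ky_k^2$. Restricting $A_k$ to ${\rm Sym}^{k+1}(\mathbb C^q)$ cannot increase this norm. Using (3.2) again,
$$\int\|A_ku^{\otimes(k+1)}\|^2\,\sigma(du)\le\frac{N_k}{N_{k+1}}\,y_k^2=\frac{k+1}{k+q}\,y_k^2.$$
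By the Cauchy–Schwarz inequality, the $k$th term of the sum has modulus at most $\lambda\pi_ky_k/\sqrt{k+q}$. $\square$

**Proof of Theorem 2(ii)–(iii).** *Lower bounds.* Suppose that $R_M(z)\le\min\{q,\|z\|^2\}+\eta$ for all $z$, with $0<\eta\le1$. By Lemma 2,
$$\sum_{j\ge0}\pi_j(\lambda)\Big(y_j^2-\frac{2\lambda y_j}{\sqrt{j+q}}\Big)\le\eta-(\lambda-q)_+\qquad(\lambda\ge0).\tag{A.8}$$
We claim that
$$y_k\le11\sqrt{k!}\ \eta^{\,2^{-k-1}}\qquad(k\ge0).\tag{A.9}$$

Assume this for all indices below $k$, and take $\lambda=\eta^{2^{-k-1}}\le1$. Then (A.8) implies
$$\sum_{j\ge0}\frac{\lambda^j}{j!}\,(y_j^2-2\lambda y_j)\le e\eta=e\lambda^{2^{k+1}}\le e\lambda^{k+2}.$$
For $j<k$, the induction hypothesis gives $y_j\le11\sqrt{j!}\,\lambda^{2^{k-j}}\le11\sqrt{j!}\,\lambda^{k-j+1}$. Since $\sum_j(j!)^{-1/2}<4$, the terms with $j<k$ sum to at least $-88\lambda^{k+2}$. For $j\ge k$, write $y_j^2-2\lambda y_j=(y_j-\lambda)^2-\lambda^2$. These terms sum to at least $\lambda^k(y_k-\lambda)^2/k!-e\lambda^{k+2}$. Hence
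$$(y_k-\lambda)^2\le(88+2e)\,k!\,\lambda^2\le100\,k!\,\lambda^2,$$
which proves (A.9).

Now take $\lambda>q$ and any integer $m\ge0$. The $j$th bracket in (A.8) is at least $-2\lambda y_j/\sqrt q$, and also at least $-\lambda^2/q$. Using the first bound for $j\le m$ and the second for $j>m$, we get
$$\lambda-q-1\le\frac{22\lambda}{\sqrt q}\sqrt{m!}\ \eta^{\,2^{-m-1}}+\frac{\lambda^2}{q}\,{\rm P}[{\rm Poisson}(\lambda)>m].\tag{A.10}$$
For fixed $q$, take $\lambda=q+2$ and $m$ so large that the last term is at most $1/2$. This bounds $\eta$ away from zero, so $\eta_q>0$.

For large $q$, fix $\varepsilon>0$ and take $\lambda=q+\sqrt q$ and $m=\lfloor q+(1+\varepsilon)\sqrt{q\log q}\rfloor$. By (A.3), the last term of (A.10) is $o(\sqrt q)$. Thus $23\sqrt{m!}\,\eta^{2^{-m-1}}\ge1$, that is,
$$\log(1/\eta)\le2^{m+1}\log\big(23\sqrt{m!}\big).$$
It follows that $\log_2\log(1/\eta_q)\le q+(1+\varepsilon)\sqrt{q\log q}+O(\log q)$.

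*Upper bounds.* Put $\epsilon_J=\omega_1/\{e(q+1)\}$. Since $\pi_1(\lambda)\le1/e$, Proposition 2 and (A.7) give
$$R_{M_J}(z)\le\lambda+\epsilon_J-\sum_{k\ge2}\pi_k\omega_kG_k\le\lambda+\epsilon_J.\tag{A.11}$$
If $q\ge3$ and $J=q-2$, then $k-\omega_kG_k\le q$ for all $k$. This is immediate for $k\le1$, follows from (A.7) for $2\le k\le q$, and follows from Lemma 1 for $k>q$. So $R_{M_J}\le q$ and $\eta_q\le\epsilon_{q-2}$, which completes the proof of (ii).

For (iii), fix $\varepsilon\in(0,1)$, let $q$ be large, and take $J=q+(1-\varepsilon)\sqrt{q\log q}$. We show that $R_{M_J}(z)\le q+\epsilon_J$ when $\lambda=q+x\sqrt q$ with $x\ge0$.

Suppose first that $x\le\log q$. For $k>J$ we have $\omega_k\ge1/e$ and, by (A.6), $G_k\ge(q-2)/2$. By (A.3), the sum in (A.11) is at least
$$q^{\,1-(1-\varepsilon)^2/2+o(1)}\ge\sqrt q\log q\ge\lambda-q,$$
as required.

Suppose next that $x>\log q$. By (A.6) and Jensen's inequality,
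$${\rm E}[K-G_K]\le q-\frac{q(q-2)}{\lambda+q}.$$
With $s=q^{-1/2}$, we have $(1-\omega_k)G_k\le k\min\{1,2^{J-k}\}\le ke^{s(J-k)}$. By (A.1),
$${\rm E}[(1-\omega_K)G_K]\le\lambda\exp\Big\{\sqrt{\log q}-x+\frac12+\frac x{2\sqrt q}\Big\}\le\lambda e^{-x/2}\le\frac{q(q-2)}{\lambda+q}.$$
Adding the last two displays gives $R_{M_J}(z)\le q$.

Thus $\eta_q\le\epsilon_J\le\exp(-2^{J-1})$. Since $\varepsilon$ is arbitrary, (iii) follows. $\square$

**Proof of Theorem 2(i).** This part adapts known techniques: asymptotic representation (Fujiwara and Yamagata, 2023), two-step measurement (Gill and Massar, 2000), and approximation by coherent states (Butucea, Guţă and Nussbaum, 2018). We give the details needed here.

For $a\in\Theta_0$, decompose $a^\perp$ orthogonally as $E_0\oplus E_1\oplus E_2$, where $E_0$ and $E=E_0\oplus E_1$ are the tangent spaces to $\Theta_0$ and $\Theta$. These are complex subspaces, and $\dim_{\mathbb C}E_1=q$. Subscripts denote the corresponding components of a vector.

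In the coordinates (2.1), the following facts hold within distance $O(\epsilon)$ of $a$, uniformly in $a$ by compactness. We have $\varrho(\theta,\theta')=\|w-w'\|+O(\epsilon^3)$. Each manifold lies within $O(\epsilon^2)$ of its tangent space, and conversely. In particular, for $\theta\in\Theta$,
$$\|w_2\|=O(\epsilon^2),\qquad\varrho(\theta,\Theta_0)=\|w_1\|+O(\epsilon^2).\tag{A.12}$$
The statements that involve only $\Theta$ also hold at every $a\in\Theta$.

*Lower bound.* Let ${\rm Reg}_{\rm B}(\hat\theta)=2\eta<\infty$, and fix $a\in\Theta_0$. Regard $Z_n=\sqrt n\,w(\hat\theta)$ as an element of the one-point compactification $\mathcal K$ of $a^\perp$, with $Z_n=\infty$ if $\hat\theta\perp a$. Let $M_n$ be the measurement with outcome $Z_n$.

For $z$ in a countable dense subset of $E$, choose $\theta_n(z)\in\Theta$ with $\sqrt n\,w(\theta_n(z))\to z$, and put $\Psi_n(z)=\theta_n(z)^{\otimes n}$. From (2.1),
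$$\langle\Psi_n(z),\Psi_n(z')\rangle\to\exp\{\langle z,z'\rangle-\|z\|^2/2-\|z'\|^2/2\}=\langle\psi_z,\psi_{z'}\rangle.$$
By a diagonal argument, $\langle\Psi_n(z),(\int\varphi\,dM_n)\Psi_n(z')\rangle$ converges along a subsequence for all such $z,z'$ and all $\varphi\in C(\mathcal K)$. The limits define sesquilinear forms on the span of the $\psi_z$. These forms are bounded by $\|\varphi\|_\infty$, are nonnegative for $\varphi\ge0$, and equal the inner product for $\varphi=1$. By the Riesz representation theorem, they come from a measurement on $\mathcal F(E)$. Its outcome $Z$ in state $\psi_z$ is the weak limit of $Z_n$ under $\theta_n(z)$.

Fatou's lemma and (A.12) give
$${\rm E}_z\|Z-z\|^2\le r/2+\min\{q,\|z_1\|^2\}+\eta.\tag{A.13}$$
This extends to all $z\in E$, because the left side is lower semicontinuous in $z$. In particular, $Z$ is finite almost surely.

If $r=0$, we conclude at once that $\eta\ge\eta_q$. Otherwise, let $m=r/2$. Give $z_0$ a centered complex Gaussian prior with variance $\kappa$ per coordinate, and put $\beta=\kappa/(1+\kappa)$. With $\lambda=\|z_0\|^2$, the weights $p_k={\rm E}\,\pi_k(\lambda)$ are negative binomial with mean $m\kappa$, and ${\rm E}[\lambda\pi_k(\lambda)]=\beta(k+m)p_k$. For fixed $z_1$, Lemma 2 in dimension $m$ shows that the average of ${\rm E}_z\|Z_0-z_0\|^2$ is at least
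$$m\kappa+\sum_kp_k\big(y_k^2-2\beta\sqrt{k+m}\,y_k\big)\ge m\kappa-\beta^2(m\kappa+m)=m\beta.$$
This is the known Bayes risk for a Gaussian prior; see Yuen and Lax (1973).

After averaging over $z_0$, the variable $Z_1$ is the outcome of a measurement on $\mathcal F(E_1)$. By (A.13), $\eta_q\le\eta+m(1-\beta)$. Letting $\kappa\to\infty$ gives $\eta\ge\eta_q$.

*Upper bound.* Let $M$ satisfy $R_M(z)\le\min\{q,\|z\|^2\}+\eta$ for all $z$. Put $\epsilon=n^{-2/5}$, $n_0=\lceil n^{9/10}\rceil$ and $n_1=n-n_0$.

On $n_0$ copies, use the measurement whose outcome $\bar\theta$ has density proportional to $|\langle\bar\theta,\theta\rangle|^{2n_0}$. It exists by (3.2) in dimension $D$, and
$${\rm P}_\theta[\varrho(\bar\theta,\theta)>\epsilon]\le(n_0+1)^De^{-n_0\epsilon^2}=o(1/n).$$
We may therefore condition on a value of $\bar\theta$ with $\varrho(\bar\theta,\theta)\le\epsilon$. If $\varrho(\bar\theta,\Theta_0)\le2\epsilon$ (the *near* case), let $a$ be a point of $\Theta_0$ nearest to $\bar\theta$. Otherwise (the *far* case), let $a$ be a point of $\Theta$ nearest to $\bar\theta$. Nearest points and bases are chosen measurably. In both cases, the coordinate $w$ of $\theta$ satisfies $\|w\|\le3\epsilon$.

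Identify ${\rm Sym}^{n_1}(\mathbb C^D)$ with $\bigoplus_{k\le n_1}{\rm Sym}^k(a^\perp)\subset\mathcal F(a^\perp)$. Then
$$\theta^{\otimes n_1}=\sum_k\sqrt{B_k}\,(w/\|w\|)^{\otimes k},\tag{A.14}$$
where $B_k$ are the ${\rm Binomial}(n_1,\|w\|^2)$ probabilities. Let $z=\sqrt{n_1}\,w$. Le Cam's (1960) Poisson approximation bound gives
$$\|\theta^{\otimes n_1}-\psi_z\|^2\le\sum_k\big|B_k-\pi_k(\|z\|^2)\big|\le2n_1\|w\|^4.\tag{A.15}$$

In the near case, apply the heterodyne measurement to $\mathcal F(E_0)$ and $M$ to $\mathcal F(E_1)$. In the far case, apply the heterodyne measurement to $\mathcal F(E)$. Project the outcome $Y\in E$ onto the ball of radius $3\epsilon\sqrt{n_1}$, obtaining $Y'$ with $\|Y'-z\|\le\|Y-z\|$. Report a point $\hat\theta\in\Theta$ nearest to the state with coordinate $Y'/\sqrt{n_1}$. Then
$$n\varrho^2(\hat\theta,\theta)\le(n/n_1)\|Y'-z\|^2+O(n\epsilon^3),\qquad n\epsilon^3\to0.$$

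Since $\|Y'-z\|^2=O(n\epsilon^2)$, (A.15) shows that replacing the state by $\psi_z$ changes its expectation by $O(n^{3/2}\epsilon^4)=o(1)$. In state $\psi_z$, by (A.12), this expectation is at most
$$r/2+\min\{q,\ n\varrho^2(\theta,\Theta_0)\}+\eta+o(1)$$
in the near case. In the far case it is at most $p/2+o(1)$, and there $n\varrho^2(\theta,\Theta_0)\ge n\epsilon^2\to\infty$. All bounds are uniform in $\theta$, so ${\rm Reg}_{\rm B}(\hat\theta)\le2\eta$. $\square$

**Proof of Theorem 3.** Take $J=q-2$ and write $n'=n+1$. Let $\nu_0$ be the point mass at zero. For $1\le k\le n'$, let $\nu_k$ be the law of $W_k$ divided by an independent ${\rm Gamma}(n'+1-k)$ variable. Size-biasing gives
$$t\,\nu_k(dt)=\beta_k\,\nu_{k+1}(dt),\qquad\beta_k=\frac{b_k}{n'-k},\qquad0\le k\le n.$$
Put $\nu=\nu_0+\nu_1$ and $g_k=(d\nu_k/d\nu)^{1/2}$. Use the identification (A.14) with $a=\theta_0$ and all $n$ copies. Apply (3.3) with the unit vectors $h_k=g_k\sqrt{(1+t)/(1+\beta_k)}$, $0\le k\le n$, and report
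$$\hat\theta=\frac{\theta_0+\sqrt t\,v}{\sqrt{1+t}}.$$

Write $\theta=\sqrt{1-x}\,\theta_0+\sqrt x\,u$, so that $x=\varrho^2(\theta_0,\theta)$. Let $B_k$ and $B'_k$ be the ${\rm Binomial}(n,x)$ and ${\rm Binomial}(n',x)$ probabilities. They satisfy $(1-x)B_k=B'_k(n'-k)/n'$ and $xB_{k-1}=B'_k\,k/n'$. Put $L_k=n'-k+b_k$.

The quantity ${\rm E}_\theta|\langle\hat\theta,\theta\rangle|^2$ is the squared $L^2$ norm of
$$\frac{\sqrt{1-x}+\sqrt{tx}\,\langle v,u\rangle}{\sqrt{1+t}}\ \sum_{k=0}^n\sqrt{B_kN_k}\,h_k(t)\,\langle v,u\rangle^k.$$
Expand this in the orthonormal functions $\sqrt{N_k}\langle v,u\rangle^k$, $0\le k\le n'$. With $c_k$ as in (A.5), the $k$th coefficient is
$$\sqrt{\frac{B'_k}{n'}}\Big(\frac{n'-k}{\sqrt{L_k}}+\frac{c_k}{\sqrt{L_{k-1}}}\Big)g_k(t),$$
where the second term is absent for $k=0$. Therefore
$${\rm E}_\theta\,\varrho^2(\hat\theta,\theta)=\frac1{n'}\sum_{k=0}^{n'}B'_kT_k,\qquad T_k=n'-\frac{\big(n'-k+c_k\sqrt{L_k/L_{k-1}}\big)^2}{L_k}\quad(k\ge1),$$
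and $T_0=0$. The inequalities $y^2/L\ge2y-L$ and $(1+y)^{-1/2}\ge1-y/2$ give, for $k\ge1$,
$$T_k\le k-\omega_kG_k+\frac{c_k}{L_k}\,(L_{k-1}-L_k).$$
Here $c_k\le b_k\le L_k$. Also, since $\omega_{k-1}\le\omega_k$, we have $b_k-b_{k-1}\ge\omega_k(1-e_k)$, so that
$$L_{k-1}-L_k=1-(b_k-b_{k-1})\le\min\{1,\ a_k+e_k\}.$$

We now bound $T_k$ in three ranges.

- For $k=1$, $c_1=0$, so $T_1\le1+b_1\le q$.
- For $2\le k\le q$, (A.7) gives $T_k\le k$ provided that $1/L_k\le1-q/\{(k-1)(k+q)\}$. For $k=2$, the right side is $2/(q+2)$ and $L_2\ge n-1\ge q$. For $k\ge3$, it is at least $1/2$ and $L_k\ge n'-q\ge2$. The condition thus holds in both cases.
- For $k>q$, Lemma 1 gives $T_k\le q$.

Hence $T_k\le\min\{q,(1+b_1)k\}$ for every $k$. Since $\sum_kkB'_k=n'x$ and $b_1\le\exp(-2^{q-3})$, the theorem follows. $\square$
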